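# The safe step size of the primal affine scaling method is $2/3+q^{-1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

The primal affine scaling method with a fixed step size is known to reach an optimum when the step size is at most $2q/(3q-1)$, where $q$ counts the variables that vanish in the limit. This bound exceeds $2/3$ by an amount of order $1/q$. We show that the true margin, in the worst case over linear programs and starting points, is $q^{-1/3+o(1)}$. Write the step size as $(2+\varepsilon)/(3+\varepsilon)$. If $\varepsilon\le 1/10$, every limit with at most $\varepsilon^{-3}$ zero variables is optimal. For every $\delta>0$ and all small $\varepsilon$, some linear program and starting point give a non-optimal limit with at most $\varepsilon^{-3-\delta}$ zero variables.

Keywords: Linear programming, affine scaling, degeneracy, step size.

## 1. Introduction

Our subject is the linear program

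$$\text{minimize } c^Tx,\qquad Ax=b,\qquad x\ge0, \tag{LP}$$

with real data, under three standing hypotheses.

ASSUMPTION 1

Some feasible point is strictly positive.

ASSUMPTION 2

The objective takes more than one value on the feasible set.

ASSUMPTION 3

The rows of $A$ are linearly independent.

The long step version of Dikin's method [3] moves a fixed fraction $\alpha$ of the way to the boundary. Tsuchiya and Muramatsu [9], using the local potential function of Tsuchiya [8], proved that it converges to an optimum for $\alpha\le2/3$. Hall and Vanderbei [4] showed that the dual estimates may fail to converge for every larger $\alpha$. Saigal [6] showed that the primal limit nevertheless remains optimal for $\alpha\le 2q/(3q-1)$, where $q$ is its number of zero variables. He also attributes this result to Gonzaga.

In the other direction, Mascarenhas [5] found a non-optimal limit for $\alpha=0.999$. Terlaky and Tsuchiya [7] extended this to all $\alpha$ above approximately $0.91$. Vanderbei [10] showed that every step size can fail when there are infinitely many constraints.

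These results leave open how much degeneracy is needed to defeat a given step size. Let $q(\alpha)$ be the least number of zero variables in a non-optimal limit of the method with step size $\alpha$, over all linear programs and interior starting points. Let $\alpha(q)$, the *safe step size*, be the supremum of those $\bar\alpha<1$ for which $q(\alpha)>q$ whenever $\alpha\le\bar\alpha$. We prove that

$$q(\alpha)=(\alpha-\tfrac23)^{-3+o(1)}\quad(\alpha\downarrow\tfrac23),\qquad \alpha(q)=\tfrac23+q^{-1/3+o(1)}\quad(q\to\infty).$$

The convergence half adds a cubic term to the argument of [6]. The main work is the matching counterexample. As in [5,7], it comes from a periodic orbit of a homogeneous problem. It repeats variables to give them weight, a device familiar from Deza et al. [2]. The failing sequence starts at a specially chosen point, and we make no claim about nearby starting points.

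Section 2 states the method and its Newton form, and section 3 proves the convergence result. Section 4 outlines the counterexample. Sections 5 and 6 construct one part of the orbit, section 7 estimates the equations it must satisfy, and section 8 treats the other part. Section 9 closes the orbit and proves the main theorem. One lemma is proved in the appendix.

## 2. Primal affine scaling method

Let $X=\operatorname{diag}(x)$, let $e$ be the vector of ones, and let $\phi(z)=\max_jz_j$. Products and quotients of vectors are componentwise, and a dot denotes the inner product. From an interior point $x^k$ the method computes

$$s^k=c-A^T(AX_k^2A^T)^{-1}AX_k^2c,\qquad x^{k+1}=x^k-\alpha\frac{X_k^2s^k}{\phi(X_ks^k)}. \tag{1}$$

Throughout, $\alpha=\beta/(1+\beta)$ and $\beta=2+\varepsilon$ with $\varepsilon>0$. Thus $\alpha-2/3=\varepsilon/(9+3\varepsilon)$.

### 2.1. NEWTON FORM

On a homogeneous problem, (1) is a Newton iteration in disguise; see [1,7]. Let $V$ be a subspace of $\mathbb R^q$ and let $v>0$. The Newton direction of $-\sum\log v_j$ on $v+V$ is the unique $n\in V$ with $1/v-n/v^2\in V^\perp$. We consider the iteration

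$$v^+=v+\lambda n,\qquad \lambda=\frac{\beta}{1+(1+\beta)\phi(z)},\qquad z=-\frac nv, \tag{2}$$

which is defined when the denominator is positive.

LEMMA 1

Let $v,v^+>0$ and $\lambda>0$, and put

$$\sigma=\frac{(1+\lambda)v-v^+}{\lambda v^2}. \tag{3}$$

If $v^+-v\in V$, $\sigma\in V^\perp$ and $\min_jv_j^+/v_j=(1+\lambda)/(1+\beta)$, then (2) maps $v$ to $v^+$.

*Proof*

The vector $n=(v^+-v)/\lambda$ satisfies $1/v-n/v^2=\sigma$, so it is the Newton direction. The last hypothesis says that $1-\lambda\phi(z)=(1+\lambda)/(1+\beta)$, which is the formula for $\lambda$ in (2). □

LEMMA 2

If $V$ contains a positive vector and (2) has a periodic point $v^0\notin V$, then $q(\alpha)\le q$. The linear program showing this has an optimal solution.

*Proof*

Let $\mathcal L=V+\mathbb Rv^0$, and choose $c\in V^\perp$ with $c^Tv^0=1$. Consider minimizing $c^Tx$ over the nonnegative vectors of $\mathcal L$.

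Let $x=tv$ with $t>0$ and $v$ on the orbit, and let $\sigma=(e+z)/v$. Since $\sigma\cdot n=0$, we have $\sigma\cdot v=\|e+z\|^2$. This is positive because $v\notin V$. The vector $s=\sigma/(\sigma\cdot v)$ satisfies $s-c\in\mathcal L^\perp$, and $X^2s$ is a multiple of $v-n\in\mathcal L$. So $s$ is the dual slack in (1), and

$$x^+=x\Big(e-\alpha\frac{e+z}{1+\phi(z)}\Big)=\frac{t\,v^+}{1+\lambda}.$$

Starting from $v^0$, the iterates therefore tend to $0$.

Now append the variable $x_0=1+c^Tx\ge0$. The direction of the method minimizes $\|X^{-1}d\|^2$ among feasible directions with $c^Td=-1$. The new variable adds a constant to this quantity, so the direction is unchanged. The relative decrease of $x_0$ in a step is below $t/(1+t)\le1/2$, so the ratio test is unchanged too.

The limit has $q$ zero variables and value $0$. The optimal value is $-1$. It is attained at $\rho-v^0$, for any sufficiently large positive $\rho\in V$. □

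## 3. Convergence to optimality

Suppose that the sequence (1) is infinite and converges to $x^*$. Let $N=\{j:x_j^*=0\}$, let $B$ be its complement, and let $q=|N|$. Put

$$u^k=\frac{X_ks^k}{c^Tx^k-c^Tx^*}.$$

We use the following facts from [6, theorems 2, 4, 10 and 13], which hold for every $\alpha<1$:

- The sequences $s^k$, $u^k$ and $x_N^k/(c^Tx^k-c^Tx^*)$ are bounded.
- We have $s_B^k\to0$, $u_B^k\to0$ and $e^Tu_N^k\to1$.

THEOREM 3

If $\varepsilon\le1/10$ and $q\le\varepsilon^{-3}$, then $\{s^k\}$ has a nonnegative cluster point strictly complementary to $x^*$. In particular, $x^*$ is optimal.

*Proof*

The potential $q\log(c^Tx^k-c^Tx^*)-\sum_N\log x_j^k$ is bounded below. Its increment is

$$q\log\Big(1-\frac{\alpha\|u^k\|^2}{\phi(u^k)}\Big)-\sum_{j\in N}\log\Big(1-\frac{\alpha u_j^k}{\phi(u^k)}\Big).$$

On some subsequence, $u_N^k\to u$ and the increment tends to a number $\Delta\ge0$. By the facts above, it suffices to show that $u>0$.

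Put $z=u/\|u\|^2-e$ and $\lambda=\alpha/(1+\phi(z)-\alpha)$. Then $\lambda>0$ because $\Delta$ is finite, and $\lambda$ is given by the formula in (2). We have $\Delta=-\sum\log(1-\lambda z_j)$, so $\phi(z)\ge0$. Since $\sum z_j(1+z_j)=0$,

$$\Delta=\sum_j\psi(z_j),\qquad \psi(t)=-\log(1-\lambda t)-\lambda t-\lambda t^2.$$

For $t\le\phi(z)$, the usual quadratic bound on the logarithm gives

$$\psi(t)\le\lambda t^2\Big(\frac{\lambda}{2(1-\lambda\phi(z))}-1\Big)=\lambda t^2\Big(\frac{\beta}{2(1+\phi(z))}-1\Big).$$

Suppose that some $z_j\le-1$. Then $z\neq0$, so $\phi(z)\le\varepsilon/2$ and $1.7\le\lambda\le\beta$. It follows that $\psi(t)\le0.27\varepsilon^3$ for $0\le t\le\phi(z)$.

For $t>0$, use $\log(1+x)\ge x-x^2/2+x^3/(3+3x)$ and $\lambda^2\ge1+\lambda$ to obtain

$$\psi(-t)\le\lambda t^2\big(\varepsilon/2-\min(t,1)/3\big).$$

This is at most $0.35\varepsilon^3$ for all $t>0$, and at most $-0.48$ for $t\ge1$. Hence $\Delta\le0.35q\varepsilon^3-0.48<0$, a contradiction. □

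## 4. Plan of the counterexample

We construct the periodic orbit required by lemma 2. It consists of $L$ *prescribed steps* from $v^0$ to $v^L$, followed by $T$ *free steps* back to $v^0$.

In the free steps, $\lambda$ is close to $\beta>2$. Newton's method overshoots, and a large block of coordinates oscillates with growing amplitude. This raises the potential. Meanwhile a few coordinates, the *carrier*, grow by a factor of about three or more per step.

The prescribed steps freeze the oscillation, spend its potential slowly, and bring the carrier down again. We choose the points $v^k$ and lengths $\lambda_k$ first, compute $\sigma^k$ from (3), and take $V$ orthogonal to all the $\sigma^k$. Lemma 1 then requires the *balance equations*

$$\sigma^k\cdot(v^l-v^k)=0\qquad\text{for all }k,l. \tag{4}$$

The coordinates are listed below.

| Coordinates | Purpose |
|---|---|
| springs | store and release potential |
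| latch | stops the oscillation of the springs |
| ballast | lends potential until the latch has closed |
| carrier | grows in the free steps and ends them |
| locks | cancel the large terms in (4) caused by lowering the carrier |
| followers | follower $k$ solves (4) for step $k$ |
| guides | make follower $k$ large at times far from $k$ |
| blockers | attain the minimum ratio in lemma 1 |

A coordinate of *multiplicity* $m$ stands for $m$ equal coordinates, and inner products and norms count all of them. The *ratio* of a coordinate at step $k$ is $v_j^{k+1}/v_j^k$. By (3), a coordinate at rest has $\sigma_j=1/v_j$. A coordinate with ratio $1+\lambda_k$ has $\sigma_j=0$, and is said to *grow freely*.

### 4.1. PARAMETERS

Fix a small $\delta>0$ and let $\varepsilon\to0$. The symbols $O$, $o$, $\asymp$ and polylog, the last meaning a power of $\log(1/\varepsilon)$, may depend on $\delta$. They are uniform in all indices and unknowns. A quantity is *polynomial* if it is $O(\varepsilon^{-c})$ for some $c$, and *tiny* if it is $O(\varepsilon^c)$ for every $c$.

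Let $P$ be the least power of two with $P\ge\varepsilon^{-\delta}$. We write $a\lesssim a'$ if $|a|\le P^ca'$ for small $\varepsilon$, with an absolute exponent $c$.

Let $g=P^{c_0}$, with $c_0$ an integer. The symbol $\lesssim$ is used finitely many times, and its exponents never depend on $c_0$. We choose $c_0$ larger than all of them, so that **a bound $a\lesssim a'/g$ gives $a=o(a')$**. We then take $\delta$ so small that every power of $g$ that occurs is $o(\varepsilon^{-1/2})$. Put

$$r=\lceil\log^2(1/\varepsilon)\rceil,\quad \theta=0.9,\quad R=\theta^{-r},\quad \gamma=P^{-12},\quad\eta=P^{-4},\quad\omega=\varepsilon P^{-3},$$

$$W=\lceil\varepsilon^{-3}\rceil,\quad W_0=\lceil g^{20}/\omega^2\rceil,\quad E=2W_0\omega^2,\quad K=\frac{\sqrt{10E}}{11},\quad Y=\sqrt{\gamma E/P}.$$

Thus $K\asymp g^{10}$ and $K\lesssim PY=o(K)$, and $1/R$ is tiny.

Let $T$ be the least even integer with $(\beta-1)^T\ge\varepsilon^{-20}$. Define positive numbers $\hat y_k$ backwards by

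$$\hat y_{k+1}=\hat y_k+\beta(\hat y_k+\hat y_k^2),\qquad \hat y_T=Y. \tag{5}$$

Both $T$ and $\log(1/\hat y_0)$ are $O(\varepsilon^{-1}\log(1/\varepsilon))$.

## 5. Lowering the carrier

In this section every step length is $\lambda=1/P$. Consider a group of $P$ coordinates equal to $ye$. Let $\chi\in\{\pm1\}^P$ be orthogonal to $e$, and let $0<\mu\le1/100$. A *cycle* consists of the two steps

$$ye\ \to\ (1+\lambda)y(e-a\chi)\ \to\ \exp(-\mu)\,ye,\qquad\text{where }\ (1+\lambda)^2\frac{1-a^2}{1+a^2}=\exp(-\mu).$$

Here $0<a<0.08$, so all ratios lie in $[0.9,1.1]$. By (3), the two vectors $\sigma$ are

$$\frac{(1+\lambda)a}{\lambda y}\chi\qquad\text{and}\qquad-\frac{a}{(1+a^2)\lambda y}\chi .$$

A *squeeze* of rate $\mu$ and length $s$ is a run of $s$ cycles. It is divided into at most $P-1$ *stages*, each of at most $\lceil s/(P-1)\rceil$ cycles. Each stage uses its own nonconstant row $\chi$ of the Sylvester–Hadamard matrix.

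Suppose that the group is a multiple of $e$ outside the squeeze, and let $k$ be a step of the squeeze. The group contributes nothing to $\sigma^k\cdot v^l$ unless $l$ lies in the same stage as $k$. Within a stage, write $\sigma^k=F_k\chi$ and let $t_l\chi$ be the part of $v^l$ orthogonal to $e$. If $k$ and $l$ lie in cycles $i'$ and $i$, the contribution is

$$PF_kt_l,\qquad |F_kt_l|\le P\exp(\mu(i'-i)). \tag{6}$$

This can be exponentially large. The next lemma cancels it while moving only a few coordinates at a time.

LEMMA 4

There is a rate $\mu_0>0$, depending only on $\delta$, with the following property. Given a squeeze of rate $\mu_0$ and length $s\le\varepsilon^{-2}$, one can add $\lesssim s$ coordinates, called locks, such that:

1. The locks have values in $(0,2]$ and ratios in $[0.9,1.1]$. They equal $1$ before the squeeze, and again from $2s$ steps after its end.
2. At any time, $\lesssim1$ locks differ from $1$.
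3. For all $k,l$, the contribution of the locks to $\sigma^k\cdot(v^l-v^k)$, together with that of the squeezed group if $k$ is a step of the squeeze, is $\lesssim1$.

*Proof*

Consider a squeeze of any rate $\mu\le1/2000$. Each pair of cycles $i,i'$ with $i'\ge i+2$ lies in exactly one product $I\times I'$ of equally long dyadic intervals that are not adjacent but have adjacent parents. If their length is $h$, they are at least $h$ apart and span at most $4h$. Intersect these blocks with each stage.

On blocks with $h<h_0$, where $h_0$ is a large constant depending on $\mu$, the term (6) is $O(P^2)$. The same holds when $i'\le i+1$.

For each remaining block, let $y_I$ be the level of the squeezed group at the start of $I$. Add two groups of $P$ locks, labelled $\pm$, which move as follows.

- They rest at $1$ until $I$, and equal $1\pm t_l/(50y_I)$ on $I$. Note that $t_l=0$ between cycles.
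- Immediately after $I$, both undergo the same squeeze, of rate $20\mu$ and length $h$.
- They grow freely until $I'$. On $I'$ they move according to (3), with $\sigma_\pm^k=\mp25y_IF_k$.
- They then grow freely until they reach $1$, the last step being shortened, and rest there.

For $k$ in $I'$ and $l$ in $I$, the two groups contribute exactly $-PF_kt_l$ to $\sigma^k\cdot v^l$. For $k$ in $I'$ and all other $l$ before $I'$, they contribute zero.

On $I'$ we have $y_I|F_k|\le P\exp(4\mu h)$, and the locks are at most $\exp(-19\mu h)$. Their ratios therefore differ from $1+\lambda$ by at most $25\exp(-15\mu h)$. At all later times the two groups differ by $O(h\exp(-15\mu h))$. So for $k$ in $I'$, their contribution at the remaining times $l$ is $O(P^2)$. At all steps outside $I'$ and their own squeeze, $|\sigma_\pm^k|=O(P)$, and their contribution is again $O(P^2)$.

The only large terms left come from the new squeezes, and we treat each of them in the same way. Lengths fall by a factor of at least $P/2$ per generation, so there are at most $J=\lceil3/\delta\rceil$ generations. Take $\mu_0=20^{-J-1}/100$.

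A given time lies in $O(\log s)$ children of any squeeze, hence in polylog many squeezes altogether. A lock whose squeeze has length $h$ differs from $1$ only within $O(Ph)$ steps of that squeeze. Summing over dyadic $h$ proves part 2 and bounds the total number of locks. A group that equals $1$ at times $k$ and $l$ contributes nothing, so part 3 follows. Finally, $h\le2s/P$, and the final rise of a lock takes at most $22\mu hP\le s$ steps. This proves part 1. □

## 6. The prescribed steps

### 6.1. MULTIPLICITIES AND STEP LENGTHS

Let $M$ be the least power of two with $M\ge1/\varepsilon$. Define $m_k=1$ for $k<3r$. Then let $m_k$ double every $r$ steps until it reaches $M$, and remain at $M$ for $P^3$ steps. We call these steps the *plateau*. After that, $m_k$ halves every $P^2$ steps until it is $1$, where it stays.

Let $U$ be the sum of the $m_k$ up to the end of the plateau, and define $L$ by $\sum_{k<L}m_k=4U$. Then $L\asymp U\asymp P^3M$, and

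$$m_j\le4m_k\qquad\text{for }k-P^2\le j\le k+r. \tag{7}$$

Step $k$ is *early* if $k<r$, *late* if $k\ge L-P^2$, and *middle* otherwise. Time $l$ is *far* from $k$ if $l\le k-r$ or $l\ge k+P^2$.

We take $\lambda_k=1/P$, with three exceptions. The last $r$ steps have $\lambda_k=11/10$. The latch uses shorter steps, given in (10). The length $\lambda_0$ is adjusted slightly in section 6.4, where all values at time $0$ are also specified.

### 6.2. SPRINGS AND LATCH

A *spring* is a pair of coordinates $1\pm\omega w$, each of multiplicity $W_0$. At step $k$ it is given a *centre* $\zeta^k$, and $w^{k+1}$ is defined by $\sigma_+^k-\sigma_-^k=-2\omega\zeta^k$. Its contribution to (4) is then exactly

$$-E\zeta^k(w^l-w^k). \tag{8}$$

For bounded $w$ and $\zeta$, formula (3) gives

$$w^{k+1}=w^k-\lambda_k(w^k-\zeta^k)+O(\lambda_k\omega^2). \tag{9}$$

There are $U$ *main* springs and $U$ *reserve* springs. All centres are initially $0$.

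The *latch* is one coordinate $\pi$ of multiplicity $g^4U$. Put $\kappa=g^4/E$ and $a_0=1-\theta^{1/4}$. The latch equals $1/P$ until the first step $k_1$ of the plateau. It then falls with ratio $\theta^{1/4}$ until the first time $k_2$ at which $\pi^{k_2}\le\kappa P$. After that it rises with ratio $(1+1/(2P))^{1/2}$, capped at $1/P$. We have $k_2-k_1<r$, and the latch is back at $1/P$ within $P^2$ steps.

Define

$$\hat w^l=\begin{cases}(2+\pi^{k_1}-\pi^{k_2})(1-1/P)^{l-k_1},&l\le k_1,\\ 2+\pi^l-\pi^{k_2},&k_1\le l\le k_2,\\ 2,&l\ge k_2.\end{cases}$$

For $k_1\le k<k_2$, the step length and the centre of every main spring are

$$\lambda_k=a_0\frac{\pi^k+\kappa/\pi^k}{\hat w^k-\kappa/\pi^k},\qquad \zeta^k=\kappa\sigma_\pi^k=\frac{\kappa(1+a_0/\lambda_k)}{\pi^k}. \tag{10}$$

At step $k_2$ these centres become $2$. Substitution shows that $\hat w$ solves (9) without its error term, and that $0\le\zeta^k\le3$. For all steps,

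$$K\lambda_k\gtrsim g^2,\qquad\lambda_{k+1}\lesssim\lambda_k. \tag{11}$$

The centres also undergo *switches*, $m_k$ of them at step $k$. The $4U$ switches occur in the following order, the springs of each kind being taken in a fixed order:

- (A) all reserve springs, from $0$ to $1$;
- (A′) the first $\lfloor U/2\rfloor$ reserve springs, from $1$ to $0$;
- (B) all main springs, from $2$ to $1$;
- (B′) all main springs, from $1$ to $0$;
- (A″) the other reserve springs, from $1$ to $0$.

Thus (A) ends with the plateau, and $m_k$ returns to $1$ during (A′). The two switches of any spring are at least $P^3/3$ steps apart.

At the step $k(i)$ of switch $i$, the centre has moved only a fraction $\gamma_i$ of the way. It takes its new value at the next step. We set $\gamma_i=10/11$, except that the very first switch has a fraction $\gamma_0=(1+o(1))\gamma$, fixed in section 6.4.

We make one small change in (B′). Put $t_0=\omega\hat w^0(\beta-1)^{-T}\le\varepsilon^{20}$, and replace the final centre $0$ by $t_0/(\omega(1-t_0^2))$. The exact recursion then contracts to $\omega w=t_0$, so $\omega w^L-t_0$ is tiny. This change contributes $o(1)$ to (4), and we ignore it in estimating (4).

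The *progress* of switch $i$ is $f_i(l)=0$ for $l\le k(i)$, followed by

$$f_i(k(i)+1)=\gamma_i\lambda_{k(i)},\qquad 1-f_i(l+1)=(1-\lambda_l)(1-f_i(l))\quad(l>k(i)).$$

A switch in the last $r$ steps is completed at once. Hence $1-f_i(L)$ is tiny for every $i$.

For each spring, let $\tilde w^l$ be the sum of $\pm f_i(l)$ over its two switches, the sign being the direction of the switch. Define

$$D^l=E\sum_{\rm (A)}f_i(l)-E\sum_{\rm (B)}f_i(l),\qquad Q_k(l)=\frac E{11}\sum_{k(i)=k}f_i(l)+E\sum_{k(i)>k}f_i(l),$$

$$\Sigma_k(l)=D^l-D^k-E\sum_{\rm springs}\zeta^k(\tilde w^l-\tilde w^k).$$

A switch from $\zeta$ to $\zeta'$ contributes $E(\zeta'-\zeta^k)(\zeta'-\zeta)(f_i(l)-f_i(k))$ to $\Sigma_k(l)$. If $|l-k|\le P^2$, this is tiny unless $|k(i)-k|\le2P^2$. In that case $(\zeta'-\zeta^k)(\zeta'-\zeta)$ equals $0$, $1/11$ or $1$, according as $k(i)<k$, $k(i)=k$ or $k(i)>k$. Thus

$$\Sigma_k(l)=Q_k(l)+\text{tiny}\qquad(k\ge1,\ |l-k|\le P^2). \tag{12}$$

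### 6.3. BLOCKERS, GUIDES AND FOLLOWERS

There is one *blocker* for each step. For $k\ge1$, blocker $k$ equals $(1+\beta)/(1+\lambda_k)$ at time $k$, and $1$ at all other positive times. Blocker $0$ has ratio $(1+\lambda_0)/(1+\beta)$ at step $0$, and equals $1$ from time $2$ on.

For $r\le i\le L-P^2$ there is a *guide* $\Gamma_i$ of multiplicity $gm_i$. It equals $R$ until time $i-r$, and falls with ratio $\theta$ to the value $1$ at time $i$. It then rises with ratio $1+1/(2P)$, capped at $R$, pausing during the steps $k_1\le k<k_2$. It is back at $R$ by time $i+P^2/2$.

Guide $i$ is *active* at step $k$ if it differs from $R$ at time $k$ or $k+1$. For $k\ge1$ we have $1/2\le\sigma_i^k\Gamma_i^k\lesssim1/\lambda_k$. Put

$$H(k,l)=\max\Big(1,\max_i\frac{\Gamma_i^l}{\Gamma_i^k}\Big),\qquad G_k(l)=\frac g{m_k}\sum_{i\text{ active at }k}m_i\sigma_i^k\Gamma_i^l\qquad(k\ge1).$$

For $0\le k<L$ there is a *follower* $v_k$ of multiplicity $m_k$. Its values are unknowns, to be found near

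$$p_k^l=1+\frac{S_k(l)+G_k(l)}{K_k}\qquad(1\le l\le L).$$

For $k\ge1$ we take $K_k=K$, with $S_k=Q_k/m_k$ if $k$ is middle and $S_k=\Sigma_k$ otherwise. For $k=0$ we take

$$K_0=\gamma\sqrt E,\qquad G_0=0,\qquad S_0(l)=2\gamma D^l-\gamma E\tilde w^l,$$

where $\tilde w$ belongs to the first reserve spring.

The numbers $p_k^l$ are computed with $\lambda_0=1/P$ and $\gamma_0=\gamma$. Changing these two parameters by factors $1+o(1)$ would change each $p_k^l$ only by such a factor.

Let $\mathcal N_k$ consist of the indices $j\ne k$ that are not middle or that lie in $[k-P^2,k+r]$. Then $|\mathcal N_k|\lesssim1$. The following lemma is proved in the appendix.

LEMMA 5

For $0\le k<L$ and $1\le l\le L$, we have $1-o(1)\le p_k^l\le R$, and:

(a) The ratios $p_k^{l+1}/p_k^l$ are at least $\theta-\text{tiny}$, and are $\lesssim1$ unless $l=k$. For $k\ge1$, the ratio $p_k^1/p_k^L$ obeys the same two bounds, and $p_k^k=1+o(1)$. Also $p_0^L=1+o(1)$, and $p_k^{k+1}=(1+o(1))\lambda_kK_k$ for all $k$.

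(b) $m_kp_k^l\gtrsim m_l$.

(c) For $k\ge1$, $Kp_k^l\gtrsim gH(k,l)/\lambda_k$. If $k$ is middle and $l$ is far from $k$, then $H(k,l)\ge\theta R$ and $p_k^l\gtrsim p_k^L$.

(d) For $k\ge1$ and $j\in\mathcal N_k$,

$$m_j\frac{p_j^l}{p_j^k}+\frac{K+D^l}{K+D^k}\lesssim m_k\Big(H(k,l)+\frac{S_k(l)}K\Big).$$

(e) If $j$ is not middle, then $p_j^l/p_j^L\lesssim1+D^l/K$. For any $j$, the ratio $p_j^l/p_j^k$ is polynomial when $k\ge1$ and $|k-j|>2P^2$.

### 6.4. THE UNKNOWNS, THE CARRIER AND THE BALLAST

The *carrier* is a group of $P$ coordinates, whose sum at time $l$ is $C^l$. The *ballast* is a coordinate $1+\xi^l/W$ of multiplicity $W$, with $\xi^L=0$.

The unknowns range over a compact convex set $\mathcal C$, and are of two kinds.

The first kind are the follower values at times $1,\dots,L$. They are normalized by $v_k^k=1$ for $k\ge1$ and by $v_0^L=1$. For every $l$ they satisfy

$$|v_k^l-p_k^l|\le\frac{p_k^l}{100},\qquad\sum_{k\text{ middle}}m_k\frac{|v_k^l-v_k^L|}{p_k^L}\le gm_l. \tag{13}$$

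The second kind are the *initial data* $a,y,\vartheta_j$. They satisfy $|a-\hat w^0|\le P^{-2}$ and $|y/Y-1|\le P^{-2}$, and describe $v^0$ as follows.

- A main spring has $w^0=a+\vartheta_j$ and a reserve spring has $w^0=\vartheta_j$, with $|\vartheta_j|\le\eta/\sqrt E$.
- A carrier coordinate equals $y(1+\vartheta_j)$, with $|\vartheta_j|\le\eta$.
- Any other coordinate, of multiplicity $m$, equals $v_j^L(1+\vartheta_j)$, with $|\vartheta_j|\le\eta/\sqrt m$.

Each point of $\mathcal C$ determines the remaining values, as we now describe.

Define $\lambda_0$ by $(1-\lambda_0)a=\hat w^1$, so that $\lambda_0=(1+o(1))/P$. At time $1$, give all carrier coordinates the common value for which the mean of $\sigma^0$ over the carrier is $-1+2\gamma$. By (3), $C^1=(1+o(1))\lambda_0\gamma E$. Put $\gamma_0=C^1/(\lambda_0E)$, so that $C^1=D^1$.

By (9), for $l\ge1$ each spring satisfies

$$w^l=[\hat w^l]+\tilde w^l+O\Big(\frac{\eta}{\sqrt E}\prod_{k<l}|1-\lambda_k|+\omega^2\Big), \tag{14}$$

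where the bracketed term is present only for main springs.

Let $\sigma^*$ equal $-1$ on the carrier, $1$ on the main springs, and $1/v^L$ elsewhere. We impose exactly

$$\sigma^*\cdot(v^l-v^L)=0\qquad(1\le l\le L). \tag{15}$$

Let $l_1$ be the time $P^2$ steps after the end of (B). For $2\le l<l_1$, set $\xi^l=D^l+PY$ and solve (15) for a common value of the carrier coordinates. For $l=1$ and $l\ge l_1$, the carrier is prescribed and (15) is solved for $\xi^l$.

At time $l_1$ the carrier equals $Ye$. It falls with constant ratio, over $P^2$ steps, to a level in $[1/2,1]$. It then undergoes the squeeze of lemma 4, with its locks, and afterwards grows freely.

We choose the level and the length of the squeeze so that the carrier equals $\hat y_0e$ at time $L$. This is possible because one more cycle lowers the final value by a factor smaller than two. The length needed is $O(T+L/P)=o(U)$, so all the locks are back at $1$ before (B′) ends.

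Call the followers, guides, latch, blockers and locks *light*. Let $Z^l$ be the sum of $|v_j^l/v_j^L-1|$ over the light coordinates, with multiplicities. By (7), (13), lemma 4 and lemma 5(e),

$$Z^l\lesssim g^4m_l+D^l/K. \tag{16}$$

The main springs contribute nothing to (15). The reserve springs have $w^L=O(\omega^2)$, so they contribute $O(EU\omega^2)=o(1)$. Thus (15) reads $C^l=\xi^l+O(Z^l)+o(1)$.

We have $D^l\gtrsim Em_l$ whenever $m_l>1$. At time $1$, follower $0$ contributes $O(\lambda_0K_0)=o(K)$ to $Z^1$, and the other light coordinates contribute $\lesssim g^4$. It follows that

$$C^l=(1+o(1))(D^l+PY)\quad(1\le l<l_1),\qquad \xi^l=D^l+o(K)\quad(1\le l\le L). \tag{17}$$

All coordinates are now defined and positive. At step $k$, blocker $k$ has ratio $(1+\lambda_k)/(1+\beta)\le0.7$, and every other ratio exceeds $0.8$. So the ratio condition of lemma 1 holds throughout $\mathcal C$.

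## 7. The balance equations

For $k\ge1$, let $m_k\Phi_k(l)$ be the left side of (4) with follower $k$ omitted. Let $\Phi_0(l)$ be $(\sigma^0-\sigma^*)\cdot(v^l-v^L)$ with follower $0$ omitted.

By lemma 5(a), followers $j\ne k$ satisfy

$$|\sigma_j^k|\lesssim\frac1{\lambda_kp_j^k}, \tag{18}$$

where $p_j^0$ means $p_j^L$. The ballast component of every $\sigma^k$ is $1+O(P^2W^{-1/2})$. Replacing it by $1$ therefore changes these sums by $o(1)$.

THEOREM 6

Throughout $\mathcal C$, for $0\le k<L$ and $1\le l\le L$,

$$\Phi_k(l)=K_k(p_k^l-1)+o(K_kp_k^l).$$

*Proof*

First let $k\ge1$, and write $H=H(k,l)$. Call a term *negligible* if it is $o(m_kKp_k^l)$. By (11) and lemma 5(b,c), a term is negligible if it is $\lesssim$ one of

$$\frac{(m_k+m_l)K}g,\qquad \frac{m_k(H+S_k(l)/K)}{\lambda_k},\qquad m_kg^4\sqrt H .$$

For the last of these, use $Kp_k^l\gtrsim\sqrt{KH}$. If $k$ is middle and $l$ is far from $k$, every polynomial term is negligible too. We consider each kind of coordinate in turn.

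*Guides.* The active guides contribute $m_kG_k(l)$, minus a term $\lesssim gm_k/\lambda_k$. The other guides contribute $\lesssim gm_l$. Both errors are negligible.

*Followers.* Those in $\mathcal N_k$ are negligible by (18) and lemma 5(d). Each of the others is middle and has $p_j^k\gtrsim p_j^L$, by lemma 5(c). By (13), their total is $\lesssim g(m_k+m_l)/\lambda_k$, which is negligible.

*Blockers, locks and carrier.* The blockers contribute $\lesssim1/\lambda_k$. Lemma 4 covers the locks, and also the carrier during its squeeze. After the squeeze the carrier contributes zero.

Before the squeeze it contributes $\lesssim(1+C^l/C^k)/\lambda_k$. For $k<l_1$ this is negligible by (17) and lemma 5(d). During the fall after $l_1$, the quotient $C^l/C^k$ is $O(1)$ for $l\ge k$. For $l<k$ it is polynomial and at most $\theta^{l-k}$. In either case it is $\lesssim H$.

*Ballast and switches.* By (8) and (17), the ballast and the terms $\tilde w$ in (14) contribute $\Sigma_k(l)+o(K)$. By (12) and the definition of $S_k$, this is $m_kS_k(l)$ plus a negligible term.

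*Errors in (14).* The terms $O(\omega^2)$ contribute $o(1)$ in total. If $k$ is late or is not beyond the plateau, at most $O(P^3m_k)$ springs have a nonzero centre. The remaining errors then contribute $O(\eta P^3m_kK)=o(m_kK)$. Any other $k$ is middle, and the errors are tiny unless $l$ is far from $k$.

*Latch.* Let $\bar\zeta^k$ be the mean centre of the main springs. The latch and the terms $\hat w$ contribute

$$g^4U\Big[\sigma_\pi^k(\pi^l-\pi^k)-\frac{\bar\zeta^k}\kappa(\hat w^l-\hat w^k)\Big].$$

If $k<k_1$ or $k$ is late, only the first term matters, and it is $\lesssim g^4m_l$. If $k$ is middle and beyond the plateau, the expression vanishes unless $l$ is far from $k$.

On the plateau $U\lesssim m_k$, so it suffices to show that the bracket is $\lesssim\sqrt H$.

- Suppose that $k<k_2$. By (10), the bracket vanishes for $k_1\le l\le k_2$. For $l<k_1$ it is $O(\sigma_\pi^k)=O((\pi^k)^{-2})\lesssim\theta^{-(k-k_1)/2}$. For $l>k_2$ it is $O(\pi^l/\kappa)\lesssim\pi^l/\pi^{k_2}$.
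- Suppose that $k\ge k_2$. The first term is $O(1+\pi^l/\pi^k)$. The second vanishes for $l\ge k_2$, and is $\lesssim\pi^l/\pi^{k_2}$ otherwise.

On a logarithmic scale the latch moves at most half as fast as a guide. Comparison with guide $k+1$ therefore bounds each of these quantities by $O(\sqrt H)$. This completes the case $k\ge1$.

Now let $k=0$. Every light coordinate except follower $0$ has $|\sigma_j^0-\sigma_j^*|v_j^L\lesssim1$. Together they contribute $\lesssim Z^l$, which is $o(K_0+\gamma D^l)$ by (16).

The carrier coordinates are unequal only in the squeeze, where they are at most $2$. So the carrier contributes

$$2\gamma C^l+O(P)=2\gamma D^l+o(K_0+\gamma D^l).$$

The first reserve spring contributes $-\gamma_0E\tilde w^l+o(K_0)$. The other springs and the ballast contribute $o(1)$. Since $S_0(l)\ge\gamma D^l-\text{tiny}$, the result follows. □

To recover the second condition in (13), we need a bound summed over $k$. For followers $j\ne k$, put

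$$M_{kj}=\frac{(|\sigma_j^k|+2\sigma_j^*)\,p_j^L}{K_kp_k^L}.$$

LEMMA 7

The set $\mathcal C$ is nonempty. Throughout it,

$$\sum_{k\ne j}M_{kj}\lesssim\frac1g,\qquad\sum_{k\text{ middle}}m_k\frac{|\Phi_k(l)-\Phi_k(L)|}{Kp_k^L}\lesssim m_l .$$

*Proof*

For middle $k$ we have $Kp_k^L\gtrsim gR/\lambda_k$. Hence $M_{kj}\lesssim(1+p_j^L/p_j^k)/(gR)$. This is always $\lesssim1/g$, and it is tiny when $|k-j|>2P^2$. There are $\lesssim1$ other values of $k$. For each of them, (18) and lemma 5(c,d) give $M_{kj}\lesssim1/g$. This proves the first bound.

In the second sum, the middle followers contribute $\lesssim m_l$, by the first bound and (13). A guide $i$ with $\Gamma_i^l\ne R$ contributes $\lesssim m_i\lesssim m_l$ at each of the $\lesssim1$ steps where it is active. There are $\lesssim1$ such guides. A follower $j$ that is not middle contributes $\lesssim1/g$ for each $k$ with $|k-j|\le2P^2$.

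All remaining terms are polynomial before division by $Kp_k^L$, and so are tiny afterwards. Here the carrier and locks are taken together, as in lemma 4. This proves the second bound.

The same estimate for the guides shows that $v_k^l=p_k^l$, with the normalized entries reset to $1$, satisfies (13). □

We now solve each balance equation for its follower. Put

$$\tilde v_k^l=1+\Phi_k(l)/\tilde K_k\qquad(1\le l\le L). \tag{19}$$

For $k\ge1$, let $\tilde K_k$ be the positive root of $\lambda_k\tilde K_k(\tilde K_k+1)=\Phi_k(k+1)$. By (3), the sequence (19) then has $\sigma_k^k=-\tilde K_k$.

For $k=0$, require instead that $\sigma_0^0=1-\tilde K_0$, computed from $v_0^0=1+O(\eta)$ and $\tilde v_0^1$. This is also a quadratic equation with exactly one positive root.

By theorem 6 and lemma 5(a), $\Phi_k(k+1)=(1+o(1))\lambda_kK_k^2$. Since $\lambda_kK_k\to\infty$, we get $\tilde K_k=(1+o(1))K_k$. With lemma 7, this proves the following.

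COROLLARY 8

The values (19) depend continuously on the point of $\mathcal C$. They are normalized, and they satisfy both inequalities in (13) strictly.

## 8. The free steps

Fix a point of $\mathcal C$. Let $V$ consist of the vectors that

- are equal on the copies of each coordinate;
- have opposite components on the two halves of each spring;
- are orthogonal to $\sigma^*,\sigma^0,\dots,\sigma^{L-1}$.

LEMMA 9

The components of a vector of $V$ outside the followers and the ballast can be chosen freely, subject to the first two conditions, and they determine the rest. In particular, $V$ contains the following vectors.

1. A vector $\rho$ equal to $1$ on the carrier, positive on the followers and the ballast, and zero elsewhere. The norm of $\rho/v^L$ off the carrier is $O(\nu)$, where $\nu=P^2/K$.
2. A vector $d$ equal to $\pm1$ on the two halves of each main spring, and otherwise supported on the followers and the ballast. The norm of $d/v^L$ off the main springs is $O(\varepsilon^{16})$.

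*Proof*

Subtract from each $\sigma^k$ the multiple $1+O(P^2W^{-1/2})$ of $\sigma^*$ that removes its ballast component. This leaves a square system for the follower components, each multiplied by its multiplicity.

The diagonal entries lie between $-1.1K_k$ and $-0.9K_k$. By (18), the off-diagonal absolute row sums are $\lesssim1/\lambda_k$, hence $o(K_0)$. So the system is nonsingular.

For $\rho$, the constant term in equation $k\ge1$ lies between $P/2$ and $6P$. Indeed, the mean of $\sigma^k$ on the carrier is $o(1)$ before $l_1$, lies in $[0,4]$ during the fall, and is zero afterwards. In equation $0$ the constant term is $(2+o(1))\gamma P$.

After division by $K_k$, all the constant terms are thus $\asymp P/K$. Diagonal dominance gives $m_k\rho_k\asymp P/K$. Orthogonality to $\sigma^*$ then gives the ballast component $(1-o(1))P/W$. Since $1/p_k^L$ is tiny for all but $O(P^2)$ followers, part 1 follows.

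For $d$, the constant term is zero in the early equations and polynomial in the middle ones. In the late equations it is $O(UW_0t_0)$. Divide equation $k$ by $K_kp_k^L$ and sum. The column bound of lemma 7 gives $\sum_km_k|d_k|/p_k^L=O(\varepsilon^{16})$. Orthogonality to $\sigma^*$ bounds the ballast component. □

THEOREM 10

Starting at $v^L$, the first $T$ steps of (2) are defined. Their end point is described by initial data that depend continuously on the point of $\mathcal C$ and satisfy the bounds of section 6.4 strictly.

*Proof*

In this proof, $v_k$, $n_k$ and $\lambda_k$ denote the points, directions and lengths of the free steps. Put $y_0=\hat y_0$, and use the actual lengths to define

$$t_{k+1}=t_k-\lambda_kt_k\frac{1-t_k^2}{1+t_k^2},\qquad y_{k+1}=y_k+\lambda_k(y_k+y_k^2),$$

$$\bar v_k=v^L+(t_k-t_0)d+(y_k-y_0)\rho,\qquad \bar n_k=-t_k\frac{1-t_k^2}{1+t_k^2}\,d+(y_k+y_k^2)\rho .$$

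Thus $\bar v_{k+1}=\bar v_k+\lambda_k\bar n_k$. Let $h_k=(v_k-\bar v_k)/\bar v_k$, and let $\Pi_c$ be the projection onto the carrier coordinates. We measure the error by

$$N_k^2=\|h_k\|^2+\beta\|\Pi_ch_k\|^2,\qquad N_0=0.$$

We assume inductively that $\sum_{i<k}|\lambda_i-\beta|$ and $\sum_{i\le k}N_i$ are at most $P^{-5/2}$. Then

$$t_k=(1+o(P^{-2}))\,t_0(1-\beta)^k,\qquad y_k=(1+o(P^{-2}))\,\hat y_k. \tag{20}$$

For the second estimate, note that $\log y_{k+1}$ has derivative at most $1+\min(1,y_k)$ with respect to $\log y_k$. The numbers $y_k$ grow geometrically, and are at least squared at each step once they exceed $1$. There are only $O(\log\log(1/\varepsilon))$ steps of the latter kind. So the product of the derivatives is at most polylog.

Choose $\bar\sigma\in V^\perp$ equal to $1/(1+t_k^2)$ on the main springs and to $\sigma^*$ elsewhere. Put

$$\mathcal R(v)=e-\bar n_k/v-\bar\sigma v.$$

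By the definition of the Newton direction, $(n_k-\bar n_k)/v_k$ is the orthogonal projection of $\mathcal R(v_k)$ onto $V/v_k$.

The vector $\mathcal R(\bar v_k)$ is zero on the carrier and tiny on the main springs. By lemma 9, its norm is $O(s_k)$, where

$$s_k=\varepsilon^{16}|t_k|+\nu(y_k+y_k^2).$$

Moreover,

$$\mathcal R(v_k)-\mathcal R(\bar v_k)=\frac{\bar n_k}{\bar v_k}\,\frac{h_k}{e+h_k}-\bar\sigma\bar v_kh_k=(2\Pi_c-I)h_k+O\big((\omega+y_k+N_k+s_k)N_k\big).$$

Let $\Pi$ be the projection onto $V/\bar v_k$. It differs by $O(N_k)$ from the projection onto $V/v_k$. Put $\Omega=\Pi\Pi_c\Pi$. Then

$$\frac{n_k-\bar n_k}{\bar v_k}=(2\Omega-I)h_k+O\big((\omega+y_k+N_k)N_k+s_k\big).$$

The vector $-\bar n_k/v_k$ is negative on the carrier, and its other components are $O(\omega+s_k)$. So (2) gives

$$|\lambda_k-\beta|=O\big(\omega+(1+y_k)N_k+s_k\big). \tag{21}$$

Apart from the error terms, a step multiplies $h_k$ by $I+\beta(2\Omega-I)$ and then divides its carrier part by $1+\beta$. This operation increases $N_k$ by a factor of at most $p=\beta-1$. To see this, diagonalize $\beta\Omega$ on the range of $\Pi$. For each eigenvalue $x\in[0,\beta]$,

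$$p^2(1+x)-(2x-p)^2\Big(1-\frac x{1+\beta}\Big)=\frac{x\,[\,4(x-\beta)^2+p^3+3p^2-4\,]}{1+\beta}\ge0 .$$

Consequently

$$N_{k+1}\le\big(\beta-1+O(\omega+y_k+N_k)\big)N_k+O(s_k). \tag{22}$$

Over the steps with $y_k\le1$, the sum of $\omega+y_k+N_k$ is bounded. Up to the first $k$ with $y_k>1$, we therefore obtain from (20) and (22) that

$$N_k=O\Big(\sum_{i<k}(\beta-1)^{k-i}s_i\Big)=O(\varepsilon^{14}+\nu y_k).$$

Afterwards $y_{k+1}\ge y_k^2$, and (22) gives $N_{k+1}/y_{k+1}=O(N_k/y_k+\nu)$. In the remaining steps, $N_k$ is thus at most polylog times $\nu y_k$.

Since $\nu Y=O(P^{-9/2})$, these bounds give $\sum N_k=o(\eta)$. By (21), they also give

$$\sum|\lambda_k-\beta|=O(T\omega)+o(\eta)=o(P^{-5/2}).$$

This closes the induction.

Take $a=t_T/\omega$ and $y=y_T$, and let the $\vartheta_j$ record the remaining deviations of $v_T$. The required strict bounds follow from (20), lemma 9 and $N_T=o(\eta)$. Continuity holds because $V$ varies continuously, by lemma 9. □

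## 9. Failure for larger step size

We can now close the orbit.

THEOREM 11

For every $\delta'>0$ there is an $\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$, there is a linear program satisfying assumptions 1–3 and having an optimal solution, on which the method with $\alpha=(2+\varepsilon)/(3+\varepsilon)$ converges, from some interior point, to a non-optimal point with at most $\varepsilon^{-3-\delta'}$ zero variables.

*Proof*

Map each point of $\mathcal C$ to the follower values (19) and the initial data of theorem 10. By corollary 8 and theorem 10, this map is continuous, and its image satisfies all the inequalities defining $\mathcal C$ strictly.

Lemma 2 needs a strictly positive vector in $V$, so we perturb the construction before taking a fixed point. Keep $\varepsilon$ fixed and let $\tau\ge0$. Replace the two halves of every spring at time $l$ by

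$$1\pm\omega w^l+\tau C^l,$$

with the same recursion for $w^l$. In the definition of $V$, require the two components of each spring to add up to $2\tau$ times the sum of the carrier components. Retain all the other definitions, including (15).

The resulting map is jointly continuous in $\tau$ and the point of $\mathcal C$. By compactness, it still maps $\mathcal C$ into itself for small $\tau>0$.

Consider the vector of $V$ that equals $1$ on the carrier, $\tau P$ on the springs, and $\tau$ on the other freely chosen coordinates. It tends uniformly to $\rho$ as $\tau\to0$. By lemma 9, it is strictly positive for small $\tau>0$.

Fix such a $\tau$. Brouwer's theorem gives a fixed point. There, (15) and (19) show that $v^l-v^L\in V$ for $1\le l\le L$. The point $v^0$ is the end point of the free steps, so $v^0-v^L\in V$ as well.

By lemma 1, every prescribed step is a step of (2). Hence $v^0$ is periodic. It does not lie in $V$, because $\sigma^*\cdot v^0=\sigma^*\cdot v^L>0$. Lemma 2 now supplies the linear program.

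It remains to count coordinates. The springs have $4UW_0$ and the ballast has $W$. All the others together number $\lesssim g^4U$. The total is at most $\varepsilon^{-3}P^c$ for an absolute constant $c$. Take $\delta<\delta'/(2c)$. □

COROLLARY 12

For every $\delta>0$ and all sufficiently large $q$,

$$\frac23+\frac1{10}\,q^{-1/3}\ \le\ \alpha(q)\ \le\ \frac23+q^{-1/3+\delta}.$$

Moreover, $q(\alpha)=(\alpha-2/3)^{-3+o(1)}$ as $\alpha\downarrow2/3$.

*Proof*

Step sizes up to $2/3$ are covered by [9]. For $q\ge1000$, theorem 3 covers every $\varepsilon\le q^{-1/3}$. Since $\alpha-2/3=\varepsilon/(9+3\varepsilon)$, this gives the lower bound. For the upper bound, apply theorem 11 with $\varepsilon=q^{-1/(3+\delta')}$ and $\delta'$ small. The same two theorems give the statement about $q(\alpha)$. □

Whether the $o(1)$ in the exponent can be replaced by a constant factor remains open.

## Appendix

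Here we prove lemma 5. Tiny additive terms are omitted throughout.

*Proof*

We begin with the progress functions. Each $f_i$ is nondecreasing until the last $r$ steps. In those steps it may reach $1.1$, but it then stays at least $0.99$. Thus $f_i(l')\ge\theta f_i(l)$ for $l'\ge l$.

Outside the latch, $|1-f_i|$ decays at rate at least $1/P$, whereas $m_k$ halves at most once in $P^2$ steps. Hence

$$\sum_{k(i)\le k}|1-f_i(k)|\lesssim m_k.$$

For $k(i)<k<l$ we have

$$|f_i(l)-f_i(k)|=|1-f_i(k)|\,\Big|1-\prod_{k\le j<l}(1-\lambda_j)\Big|.$$

The last factor is at most a constant times the progress at time $l$ of a switch made at step $k$. Using also (11), we get for $1\le k<l$

$$E\sum_i|f_i(l)-f_i(k)|\lesssim Q_k(l), \tag{23}$$

$$E\sum_i|f_i(l+1)-f_i(l)|\lesssim E\lambda_lm_l\lesssim E\lambda_{l-1}m_{l-1}\lesssim Q_k(l). \tag{24}$$

Let $l_0$ be the time at which (B) starts. For $1\le l\le l_0$, the sequence $D^l$ is nondecreasing and $D^l\gtrsim Em_l$. For $l\ge l_0$ it equals $E\sum_{\rm(B)}(1-f_i(l))$, which falls with ratio at least $1-1/P$. The definitions now give the following descriptions of $S_k$.

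- *Step $0$.* We have $\gamma D^l\le S_0(l)\le2\gamma D^l$. The sequence $S_0$ is nondecreasing up to $l_0$, and equals $2\gamma D^l$ afterwards.
- *Early $k\ge1$.* Up to $l_0$, $S_k$ is nondecreasing, vanishes for $l\le k$, and satisfies $Q_k(l)\lesssim S_k(l)\lesssim D^l$. For $l\ge l_0$ it equals $D^l$, because the first $k+1$ reserve springs were switched back at the start of (A′).
- *Late $k$.* We have
$$S_k(l)=Q_k(l)+D^l+E\sum\zeta^k(1-f_i(l)),$$
the sum being over the switches (A) of the at most $P^2$ reserve springs with $\zeta^k\ne0$. The last term is $\lesssim D^l$, and $Q_k(l)\lesssim E$. Also $S_k(L)\gtrsim E$ and $S_k(1)=S_k(L)+D^1$.

In particular, every $S_k$ is nonnegative and polynomial. By (7), $G_k(l)\lesssim gR/\lambda_k$. With (11), this gives $1-o(1)\le p_k^l\le R$.

*Part (c).* If $k$ is middle, guide $k+1$ is falling at step $k$, so $\sigma_{k+1}^k\Gamma_{k+1}^k\ge0.1/\lambda_k$. Its quotient $\Gamma_{k+1}^l/\Gamma_{k+1}^k$ is at least a constant times $H(k,l)$. For far $l$ the quotient is at least $\theta R$. Together with the upper bound on $G_k$, this proves (c) for middle $k$.

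For the other $k\ge1$, we have $m_k=1$ and $\lambda_k\gtrsim1$. If $H>1$, an active guide attains it and contributes at least $gH/2$ to $G_k(l)$. If $H=1$, use (11).

*Part (a).* The guides have ratios in $[\theta,2]$. The bounds on $p_k^{l+1}/p_k^l$ follow from this, from (24), and from the descriptions above. Those descriptions also bound $p_k^1/p_k^L$ for early and late $k$. For middle $k$, the guide term dominates at both times.

For $k\ge1$, both $G_k(k)$ and $G_k(k+1)$ are $o(K)$, and $S_k(k)=0$. Finally, $S_0(L)=0$, and $S_k(k+1)=\lambda_kK_k^2$ for every $k$.

*Part (b).* We may assume that $m_l>1$, so that $3r\le l\le l_0$. If $k=0$ or $k$ is late, then $S_k(l)\gtrsim D^l\gtrsim Em_l$. For the other $k<l$, (24) and (11) give $m_kS_k(l)\gtrsim Km_l$. For middle $k\ge l$, either (7) applies or $l$ is far from $k$, in which case we use (c).

*Part (e).* Every guide is largest at time $L$, so $G_j(l)\le G_j(L)$. The first claim now follows from the descriptions of $S_j$. If $|k-j|>2P^2$, then $G_j(k)=G_j(L)$, which gives the second claim.

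*Part (d).* Suppose first that $l\le k$ and that $k$ is not late. By (a) and the bound $p_j^l\le R$,

$$p_j^l/p_j^k=O(\min(\theta^{l-k},R)).$$

Guide $\max(r,k+1)$ shows that this is $O(H(k,l))$.

In the remaining cases, use $G_j(l)\le H(k,l)G_j(k)$ and $m_j\le4m_k$. It then suffices to prove

$$m_jS_j(l)\lesssim m_j\big(K+G_j(l)+S_j(k)\big)+m_kS_k(l). \tag{25}$$

Let $l>k$. The function $m_jS_j/E$ is a constant plus a combination of the $f_i$ with bounded coefficients. So (23) proves (25) whenever $Q_k(l)\lesssim m_kS_k(l)$. This leaves only early $k$ with $l\ge l_0$, where $S_k(l)=D^l$. There are three possibilities.

- If $j$ is early, then $S_j(l)\lesssim D^l$.
- If $j\in\mathcal N_k$ is middle, then $l$ is far from $j$, and $S_j(l)\le G_j(l)$.
- If $j$ is late, then $S_j(l)\lesssim D^l+E$ and $S_j(k)\ge D^k\gtrsim E$.

Finally, let $l\le k$ with $k$ late, so that $S_k(l)\ge D^l$. For early $j$ we have $S_j(l)\lesssim D^l$. For the other $j$ we have $S_j(l)\lesssim Q_j(l)+D^l\lesssim S_j(k)+D^l$. This proves (25).

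The sequence $1+D^l/K$ has every property of $p_0^l$ used in this argument, so it obeys the same bound. □
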